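# A Short Proof of a Corrected Optimality Bound for Online Optimization of Networked Distributed Energy Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives an elementary proof of a corrected form of the main theorem of Fan, He, Zhou and Cui, which bounds the time-average loss of their Lyapunov optimization-based online distributed (LOOD) algorithm. The theorem is false as printed. We repair its constants and state the hypotheses that its original proof uses: independent and identically distributed (i.i.d.) slot data that do not depend on the indoor temperatures, and a measurement error bounded relative to the response to unfiltered incentives. The bound then follows, with a smaller constant and a wider range of step sizes, from one monotonicity inequality and two telescoping sums. It holds for every coefficient of the incentive filter in the original analysis, and for an explicit range of coefficients of the recursive filter. Each of these hypotheses is also relaxed, at the price of an additional term or a step-size condition.

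**Index Terms**—Active distribution networks, online distributed optimization, Lyapunov optimization, weak duality.

## I. INTRODUCTION

Active distribution networks can steer photovoltaic (PV) inverters and inverter air conditioners (IACs) through incentives that are updated once per time slot. Such a controller loses optimality in two ways. Its incentives lag behind the operating conditions, and it handles the time-coupled room temperatures only through virtual queues. For the LOOD algorithm, Fan *et al.* [1, Theorem 3] account for both losses in the bound

$$\overline{\Phi_{OD}}\le \overline{\Phi^*}+B/V+NLY. \tag{1}$$

Their argument, the only one known to us, has two branches. The first invokes Neely's theorem [2, Theorem 4.8], which rests on the existence of near-optimal stationary policies. The second imports smoothness of the dual function from [3] and applies Nesterov's inequality [4, Theorem 2.1.12]. It then passes from multipliers to incentives to setpoints, using inverse gradients and strong duality.

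Related techniques are well established. Contraction estimates for online dual and primal-dual methods appear in [3], [5], [6]. Deriving the key inequality directly from strong convexity is classical; see Tseng [7]. Reading a queue as a multiplier and bounding the drift by weak duality is the approach of [8], [9]. Qin *et al.* [10] obtain an additional term in the bound for storage that leaks. None of these ideas is claimed as new.

The contributions of this paper are as follows.

(1) Under the hypotheses that the argument of [1] uses (Assumptions 1–5), and with repaired constants, we prove a sharper form of (1). The whole proof is Appendices A–C. Its only tools from optimization are first-order optimality and nonexpansiveness of projections. It needs no stationary policies, dual smoothness, inverse gradients or Slater condition.

(2) We show that the printed statement cannot be proved. Its contraction factor is at least one, and (1) can fail when either half of Assumption 5 is dropped.

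(3) We bound the loss in three cases that the original argument does not reach: the thermal model with i.i.d. data, arbitrary temperature-independent data, and an error bounded at the implemented setpoints.

Sections II and III recall the model and the algorithm. Section IV states the results, Section V gives counterexamples, and Section VI concludes. All references to [1] are to the preprint.

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $P_\Xi$ is the projection onto $\Xi$, and $[\cdot]_+$ is the projection onto the nonnegative orthant.

*Definitions:*

1) The *time average* of $y^t$ is $\overline y=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E y^t$.

2) A differentiable $f$ is *$\sigma$-strongly convex*, with $\sigma>0$, if $(\nabla f(z)-\nabla f(z'))^\top(z-z')\ge\sigma\|z-z'\|^2$.

## II. SYSTEM MODELS

### A. Node Models

There are $N$ nodes. Node $i$ has $A_i$ IACs, and $A=\max_iA_i\ge1$. Its decision $z_i=(p_i,q_i,s_i)$ lists the PV powers and the IAC powers, and lies in a compact convex set $\mathcal Z_i^t$. Put $\mathcal Z^t=\prod_i\mathcal Z_i^t$.

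The total loss is $\hat U^t(z)=\sum_i\hat U_i^t(z_i)$. The vector $x^t$ of indoor temperatures, measured from their setpoints, obeys

$$x^{t+1}=x^t+\xi^t(z^t), \tag{2}$$

where each coordinate of $\xi^t$ is affine in the power of the corresponding IAC. The functions $\hat U^t$ and $\xi^t$ are determined by the random slot data $\Theta^t$ and, in general, by $x^t$.

In the *thermal model* of [1], with $j$ indexing all IACs,

$$\xi_j^t=y_j^t(z)-(1-\eta_j)x_j^t,\qquad \hat U^t=U^{PV,t}(z)+\sum_jc_j\big(\eta_jx_j^t+y_j^t(z)\big)^2. \tag{3}$$

Here $0<\eta_j<1$ and $c_j>0$. The affine functions $y_j^t$ and the convex PV loss $U^{PV,t}$ are determined by $\Theta^t$.

### B. Network Model

The voltage and power-tracking constraints read $g^t(z)\le0$, where $g^t$ is affine with Jacobian $G^t$ and $\|G^t\|\le\sigma_g$. Both $g^t$ and $\mathcal Z^t$ are determined by $\Theta^t$.

A multiplier vector $d$ defines incentives $(\alpha,\beta)$ through a linear map of norm at most $L_c$. The $i$th block of $(G^t)^\top d$ is $(-\alpha_i,-\beta_i,\alpha_i,\dots,\alpha_i)$, in which $\alpha_i$ occurs $1+A_i$ times. Hence

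$$\|G^t\|\le L_c\sqrt{1+A}. \tag{4}$$

Switching off the tracking service sets two rows to zero and preserves (4).

### C. Problem Formulation

Let $\mathcal F^t=\{z\in\mathcal Z^t:g^t(z)\le0\}$, and let $\mathcal X$ be the compact box of comfortable temperatures. Problem $\mathcal P_1$ minimizes the time-average loss over causal policies with $z^t\in\mathcal F^t$ and $x^t\in\mathcal X$ for all $t$, from a given $x^0$. Its infimum is $\overline{\Phi^*}$.

Throughout, all maps are measurable, and the data, decisions, losses and constraint values are uniformly bounded.

## III. LOOD ALGORITHM

### A. Virtual Queue-Based Reformulation

Fix $V>0$ and an initial queue $H^0=h$. The queue and the slot objective are

$$H^{t+1}=H^t+\xi^t(z^t),\qquad U^t(z)=\hat U^t(z)+\tfrac1V(H^t)^\top\xi^t(z). \tag{5}$$

The objective splits over the nodes as $U^t=\sum_iU_i^t$. Write $\Phi_1^t=\min_{\mathcal F^t}U^t$. Let $B$ be a constant with $\frac12\|\xi^t(z^t)\|^2\le B$ for all $t$.

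*Assumption 1:* Each $U_i^t$ is $\sigma$-strongly convex and $L$-Lipschitz on $\mathcal Z_i^t$.

Thus $U^t$ is $\sigma$-strongly convex and $\sqrt NL$-Lipschitz.

*Assumption 2:* $\mathcal P_1$ has a feasible policy.

### B. Online Distributed Dual Ascent Algorithm

The customers respond to multipliers $d$ with

$$\zeta^t(d)=\arg\min_{z\in\mathcal Z^t}\,[U^t(z)+d^\top g^t(z)]. \tag{6}$$

Fix a regularization parameter $\varphi>0$ and a step size $\delta>0$, and put $\rho=1-\delta\varphi$. Let $g^{m,t}$ be the measured constraint values. With $d^t=0$ for $t\le0$, LOOD runs

$$\tilde d^t=\sum_{k\ge0}\pi_kd^{t-k},\qquad z^t=\zeta^t(\tilde d^t),\qquad d^{t+1}=[\rho d^t+\delta g^{m,t}]_+. \tag{7}$$

Its loss is $\Phi_{OD}^t=\hat U^t(z^t)$. The filter weights $\pi_k\ge0$ sum to one and have finite mean delay $\tau=\sum_kk\pi_k$. Two filters occur in [1]:

- The *two-tap filter* of [1, (54)] has $\pi_0=1-\phi$, $\pi_1=\phi$ and $\tau=\phi$.
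- The *recursive filter* of [1, (32g)–(32h)] has $\pi_k=(1-\phi)\phi^k$ and $\tau=\phi/(1-\phi)$, where $0\le\phi<1$.

Let $d^{t,*}$ maximize, over $d\ge0$, the regularized dual function

$$D^t(d)=\min_{z\in\mathcal Z^t}[U^t(z)+d^\top g^t(z)]-\tfrac\varphi2\|d\|^2.$$

*Assumption 3:* $\|d^{t+1,*}-d^{t,*}\|\le\Delta_d$ for all $t$.

*Assumption 4:* $\|g^{m,t}-g^t(\zeta^t(d^t))\|\le e$ for all $t$.

This is the form in which the error bound is used in [1, (49)].

*Assumption 5:* (a) The $\Theta^t$ are identically distributed, and each is independent of everything before slot $t$. (b) The functions $\hat U^t$ and $\xi^t$ do not depend on $x^t$.

Part (a) is stated in [1, Appendix B]. Part (b) is implicit in the appeal to [2, Theorem 4.8] made there. The thermal model (3) violates (b), and Proposition 1 treats it separately.

*Remark 1:* Where the formulas of [1] disagree, we follow its proofs.

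- The factor $1/V$ in (5) is that of [1, (23)].
- The factor $\rho$ is that of [1, (49)]. Writing $1-\varphi$, as in [1, (32)], rescales the regularization parameter.
- Our condition on $B$ is the one needed in [1, (45)]. The formula [1, (24a)] meets it if no room can cool by more in one slot than it can warm.

## IV. PERFORMANCE ANALYSIS

### A. Main Result

Define

$$L_D=\frac{\sigma_g^2}{\sigma}+\varphi,\qquad \ell=\frac{\Delta_d+\delta e}{1-\rho},\qquad K=\frac{LL_c\sqrt{N(1+A)}}{\sigma}.$$

**Lemma 1:** Under Assumptions 1, 3 and 4, if $\delta\le2/(L_D+\varphi)$, then $\overline{\|\tilde d-d^*\|}\le\ell+\tau\Delta_d$.

*Proof:* See Appendix A.

**Lemma 2:** Under Assumptions 1 and 2, $\overline{\Phi_{OD}}\le\overline{\Phi_1}+B/V+K\,\overline{\|\tilde d-d^*\|}$.

*Proof:* See Appendix B.

**Lemma 3:** Under Assumptions 2 and 5, $\overline{\Phi_1}\le\overline{\Phi^*}$.

*Proof:* See Appendix C.

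**Theorem 1 (Main result):** Under Assumptions 1–5, if $0<\delta\le2/(L_D+\varphi)$, then for every $V>0$ and every $h$,

$$\overline{\Phi_{OD}}\le\overline{\Phi^*}+B/V+K(\ell+\tau\Delta_d). \tag{8}$$

In particular, take any $\kappa\in[\rho,1)$ and, as in [1, (55)], let

$$Y=\frac{L_c(1+A)}{\sigma}\Big[\frac{\Delta_d+\delta e}{1-\kappa}+(1+\phi)\Delta_d\Big]. \tag{9}$$

Then (1) holds for the two-tap filter with any $\phi\in[0,1]$. It holds for the recursive filter whenever $\phi/(1-\phi^2)\le\sqrt{N(1+A)}$.

*Proof:* The three lemmas give (8). Moreover, $NLY\ge\sqrt{N(1+A)}\,K[\ell+(1+\phi)\Delta_d]$, and in both cases $\tau\le\sqrt{N(1+A)}\,(1+\phi)$. ∎

The condition on the recursive filter always admits $\phi\le1/\sqrt2$. On the test feeder of [1], where $N=32$ and $A=500$, it admits $\phi\le0.99$.

*Remark 2:* In [1] the step size satisfies $\delta\le1/(\sigma_D+L_D)$, where $\sigma_D$ is a strong concavity modulus of $D^t$. That range lies inside ours. The contraction factor printed there satisfies

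$$\kappa^2=2-\frac{4\delta\sigma_DL_D}{\sigma_D+L_D}\ge2-\frac{4\sigma_DL_D}{(\sigma_D+L_D)^2}\ge1,$$

so its bound on the dual error is negative or undefined.

The natural repair removes the factor 2 introduced in [1, (49)]. It gives

$$\kappa^2=1-\frac{2\delta\sigma_DL_D}{\sigma_D+L_D}=(1-\delta\sigma_D)^2+\delta\sigma_D^2\Big(\frac2{\sigma_D+L_D}-\delta\Big).$$

The rows of $G^t$ come in opposite pairs, so $D^t+\frac\varphi2\|\cdot\|^2$ is affine along the all-ones direction. Hence $\sigma_D\le\varphi$, and the repaired $\kappa$ lies in $[\rho,1)$. Theorem 1 therefore covers it. For the two-tap filter, the last term of (8) is at most $NLY/\sqrt{N(1+A)}$.

### B. Extensions

The following results are not needed for Theorem 1. The first two replace Lemma 3, and the third replaces Lemma 1.

**Proposition 1 (Thermal model):** Consider (3) under Assumptions 2 and 5(a). There is a point $x^\circ\in\mathcal X$, depending only on $\mathcal P_1$, with the following property. Put

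$$\nu_j=\frac{1-\eta_j}{V}-c_j\eta_j^2,\qquad b_j=2c_j\eta_jx_j^\circ-\frac{1-\eta_j}{V}\,(h_j+x_j^\circ-x_j^0).$$

Then $\overline{\Phi_1}\le\overline{\Phi^*}+\overline R$, where

$$R^t=\sum_j\big[b_j(x_j^t-x_j^\circ)-\nu_j(x_j^t-x_j^\circ)^2\big].$$

*Proof:* See Appendix D.

Thus Theorem 1 holds for the thermal model with $\overline R$ added. If $V$ is small enough that every $\nu_j>0$, then $\overline R\le\sum_jb_j^2/(4\nu_j)$. For such $V$, the initial queue that makes $b=0$ needs no additional term. That choice of $h$ depends on the distribution of the data.

**Proposition 2 (Arbitrary data):** Under Assumptions 2 and 5(b),

$$\overline{\Phi_1}\le\overline{\Phi^*}+\sqrt{2B}\,\operatorname{diam}(\mathcal X)/V.$$

*Proof:* See Appendix E.

**Proposition 3 (Error at the implemented setpoints):** Use the recursive filter under Assumptions 1 and 3. Suppose that $\|g^{m,t}-g^t(z^t)\|\le e$ and $\delta\sigma_g^2\le2\rho\sigma(1-\phi)^2$. Then

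$$\overline{\|\tilde d-d^*\|}\le\ell+(\tau+\tfrac12)\Delta_d.$$

*Proof:* See Appendix F.

For $\phi\le1/2$ we have $\tau+\frac12\le1+\phi$, so Assumptions 2 and 5 again yield (1). For $\phi\le1-1/\sqrt2$, which includes the default value $0.1$ of [1], the step-size condition admits every $\delta\le1/L_D$.

## V. CASE STUDY

Both examples have one IAC, no PV, exact measurements, and network constraints that never bind. Then $d^t=d^{t,*}=0$, so $\Delta_d$, $e$ and $Y$ can be taken arbitrarily close to zero. In both, $V=1$ and $\overline{\Phi^*}=0$, so (1) would give $\overline{\Phi_{OD}}\le B$.

### A. Failure Without Assumption 5(b)

In (3), take constant data with $c=1$, $\eta=0.9$, $y=0.1(1-s)$, $s\in[0,2]$ and $\mathcal X=[-1,1]$. Every policy is feasible, and $|\xi|\le0.2$, so $B=0.02$ is valid. The policy $s=1$ drives the loss to zero.

Start LOOD at $x^0=-1/2$ with $h=1$. These settings satisfy [1, (35)], which here requires $V\le1$ and $-2.5\le h\le1.5$. The slot objective is $(x^{t+1})^2+H^t(x^{t+1}-x^t)$, which is least at $x^{t+1}=-H^t/2$. Hence LOOD keeps $s^t=1.5$, $x^t=-1/2$ and $H^t=1$ forever. Its loss is $0.25>B$.

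Proposition 1 is nearly exact here: $x^\circ=0$ and $\overline R=0.2525$.

### B. Failure Without Assumption 5(a)

After an affine change of the power variable, let $\xi=s\in[-1,1]$, so that $B=1/2$. Let the loss be $(s-\theta^t)^2$, where $\theta^t$ alternates between $1$ and $-1$ in blocks of 16 slots. Take $\mathcal X=[-16,16]$ and $x^0=h=0$. The policy $s=\theta^t$ is feasible and has zero loss.

LOOD chooses $s^t=P_{[-1,1]}(\theta^t-H^t/2)$. Thus $H^{t+1}$ lies between $H^t$ and $H^t/2+\theta^t$, and $|H^t|\le2$ by induction. The mean of $s^t$ over a block is therefore at most $1/4$ in absolute value. By convexity, the mean loss is at least $9/16>B$.

## VI. CONCLUSION

With its constants repaired and its implicit hypotheses stated, the optimality bound for LOOD follows from monotonicity of the customer response and weak duality. Like (1), our results concern the loss and assert nothing about constraint violations. We have not established (1) for the recursive filter outside the stated ranges, and we have not treated the thermal model with non-i.i.d. data.

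## APPENDIX A: PROOF OF LEMMA 1

Fix a slot and drop its index. For two multipliers $d,d'$, put $u=d-d'$ and $v=\zeta(d)-\zeta(d')$. Adding the two first-order optimality conditions for (6) gives

$$\sigma\|v\|^2\le-u^\top Gv. \tag{10}$$

The step-size condition is equivalent to $\delta\sigma_g^2\le2\rho\sigma$. Hence $\rho\in[0,1)$, and by (10),

$$\|\rho u+\delta Gv\|^2\le\rho^2\|u\|^2-\delta(2\rho\sigma-\delta\sigma_g^2)\|v\|^2\le\rho^2\|u\|^2. \tag{11}$$

Let $z^*$ minimize $U+\|[g]_+\|^2/(2\varphi)$ over $\mathcal Z$, and put $d^*=[g(z^*)]_+/\varphi$. The penalty has gradient $G^\top d^*$ at $z^*$, so $z^*=\zeta(d^*)$. The function $d\mapsto U(z^*)+d^\top g(z^*)-\frac\varphi2\|d\|^2$ dominates $D$, equals it at $d^*$, and has $d^*$ as its unique maximizer over $d\ge0$. So $d^*$ is the maximizer of $D$. Checking each coordinate gives

$$d^*=[\rho d^*+\delta g(z^*)]_+. \tag{12}$$

Now let $u^t=d^t-d^{t,*}$. Subtract (12) from the update in (7). Nonexpansiveness, (11), and Assumptions 3 and 4 give

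$$\|u^{t+1}\|\le\rho\|u^t\|+\delta e+\Delta_d.$$

Set $d^{t,*}=d^{0,*}$ for $t<0$. Then $\|u^t\|\le\ell+\rho^{\max(t,0)}\|d^{0,*}\|$ for every integer $t$. By dominated convergence,

$$\|\tilde d^t-d^{t,*}\|\le\sum_k\pi_k\big(\|u^{t-k}\|+k\Delta_d\big)\le\ell+\tau\Delta_d+o(1).$$

The $o(1)$ is uniform over sample paths because $d^{0,*}$ is bounded. ∎

## APPENDIX B: PROOF OF LEMMA 2

The penalty defining $z^{t,*}$ is nonnegative and vanishes on $\mathcal F^t$, so $U^t(z^{t,*})\le\Phi_1^t$. By (10) and (4),

$$\|z^t-z^{t,*}\|\le\frac{L_c\sqrt{1+A}}{\sigma}\,\|\tilde d^t-d^{t,*}\|.$$

Squaring the queue update in (5) and using the Lipschitz bound on $U^t$, we obtain

$$\Phi_{OD}^t+\frac{\|H^{t+1}\|^2-\|H^t\|^2}{2V}-\frac BV\le U^t(z^t)\le\Phi_1^t+K\|\tilde d^t-d^{t,*}\|.$$

Take expectations and average over $t<T$. The queue terms telescope to at least $-\|h\|^2/(2VT)$, which tends to zero. ∎

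The second inequality shows that (8) also bounds the time average of $U^t(z^t)$, the quantity used in [1, (56)].

## APPENDIX C: PROOF OF LEMMA 3

For a deterministic vector $H$, let

$$Q(H)=\mathbb E\min_{z\in\mathcal F^t}\big[\hat U^t(z)+H^\top\xi^t(z)/V\big].$$

By Assumption 5, this does not depend on $t$. Any feasible policy $(\check z^t,\check x^t)$ satisfies

$$Q(H)\le\mathbb E\big[\hat U^t(\check z^t)+H^\top(\check x^{t+1}-\check x^t)/V\big]. \tag{13}$$

Average over $t<T$. The last term telescopes to $O(1/T)$ because $\mathcal X$ is bounded. Hence $Q(H)\le\overline{\Phi^*}$ for every $H$. Since $H^t$ is independent of $\Theta^t$, it follows that $\mathbb E\Phi_1^t=\mathbb EQ(H^t)\le\overline{\Phi^*}$. ∎

## APPENDIX D: PROOF OF PROPOSITION 1

Define $Q(x,H)$ as in Appendix C, with the temperature frozen at $x$. The objective is jointly convex in $(z,x)$, so the finite function $Q(\cdot,H)$ is convex and continuous.

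For a feasible causal policy, $\check x^t$ is independent of $\Theta^t$. Therefore (13) holds with $\mathbb EQ(\check x^t,H)$ on the left and that policy's own loss on the right. Average over $t<T$ and apply Jensen's inequality. Take a limit point of $\frac1T\sum_{t<T}\mathbb E\check x^t\in\mathcal X$, first as $T\to\infty$ and then along a minimizing sequence of policies. This gives $x^\circ\in\mathcal X$ with

$$Q(x^\circ,H)\le\overline{\Phi^*}\quad\text{for every }H.$$

By (3), the slot objective at $(x,H)$ is

$$U^{PV}+\sum_j\Big[c_jy_j^2+\Big(2c_j\eta_jx_j+\frac{H_j}V\Big)y_j+c_j\eta_j^2x_j^2-\frac{(1-\eta_j)H_jx_j}V\Big].$$

Put $\epsilon=x-x^\circ$ and $H_j'=H_j+2Vc_j\eta_j\epsilon_j$. The objectives at $(x,H)$ and $(x^\circ,H')$ have the same coefficient of each $y_j$. They therefore differ by a constant, and

$$Q(x,H)-Q(x^\circ,H')=\sum_j\epsilon_j\Big[c_j\eta_j^2\epsilon_j+2c_j\eta_jx_j^\circ-\frac{(1-\eta_j)H_j}V\Big].$$

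Along LOOD we have $H^t=h+x^t-x^0$, so the right side equals $R^t$. Thus $\mathbb E\Phi_1^t=\mathbb EQ(x^t,H^t)\le\overline{\Phi^*}+\mathbb ER^t$. ∎

## APPENDIX E: PROOF OF PROPOSITION 2

For any feasible policy, $\Phi_1^t\le\hat U^t(\check z^t)+(H^t)^\top(\check x^{t+1}-\check x^t)/V$. Summation by parts gives

$$\sum_{t<T}(H^t)^\top(\check x^{t+1}-\check x^t)=h^\top(\check x^T-\check x^0)+\sum_{t<T}\xi^t(z^t)^\top(\check x^T-\check x^{t+1}).$$

The right side is at most $(\|h\|+T\sqrt{2B})\operatorname{diam}(\mathcal X)$. Take time averages, and then the infimum over policies. ∎

## APPENDIX F: PROOF OF PROPOSITION 3

Put

$$u^t=d^t-d^{t,*},\qquad a^t=d^{t+1}-d^{t,*},\qquad w^t=\tilde d^t-d^{t,*},$$

and let $m^t=a^t-w^t$ and $v^t=z^t-z^{t,*}$. These sequences are uniformly bounded because $0\le\rho<1$.

Projections satisfy $\|Py-Py'\|^2\le(Py-Py')^\top(y-y')$. Hence (7) and (12) give, in every slot,

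$$\|a\|^2\le a^\top(\rho u+\delta Gv)+\delta e\|a\|.$$

By (10), $a^\top Gv\le\sigma_g\|m\|\|v\|-\sigma\|v\|^2\le\sigma_g^2\|m\|^2/(4\sigma)$. Expanding $2a^\top u$ and using the step-size condition, we get

$$(2-\rho)\|a\|^2+\rho\|a-u\|^2\le\rho\|u\|^2+\rho(1-\phi)^2\|m\|^2+2\delta e\|a\|. \tag{14}$$

The definitions and the filter recursion give

$$\begin{aligned}
a^t-u^t&=m^t-\phi m^{t-1},\\
u^{t+1}&=a^t+d^{t,*}-d^{t+1,*},\\
w^{t+1}&=(1-\phi)a^t+\phi w^t+d^{t,*}-d^{t+1,*}.
\end{aligned}$$

Write $|y|=(\frac1T\sum_{t<T}\|y^t\|^2)^{1/2}$. Shifting the index of a bounded sequence changes $|y|$ by $o(1)$. Thus, up to uniform $o(1)$ terms,

$$|a-u|\ge(1-\phi)|m|,\qquad |u|\le|a|+\Delta_d,\qquad |w|\le|a|+(1+\tau)\Delta_d.$$

Average (14) and insert the first two bounds. The terms in $m$ cancel, leaving

$$2(1-\rho)|a|^2\le2(\rho\Delta_d+\delta e)|a|+\rho\Delta_d^2+o(1).$$

Let $\lambda=(\rho\Delta_d+\delta e)/(1-\rho)=\ell-\Delta_d$. Then $|a|^2\le\lambda|a|+\lambda\Delta_d/2+o(1)$, so $|a|\le\lambda+\Delta_d/2+o(1)$. The third bound now gives $|w|\le\ell+(\tau+\frac12)\Delta_d+o(1)$. Since $\frac1T\sum_{t<T}\|w^t\|\le|w|$, the claim follows. ∎
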